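# The number of proximal steps in nonexpansive splittings of nonlinear composite problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolvent methods for minimizing $\phi\circ f+g\circ L$ solve, at each iteration, a scalar equation involving the proximity operator of $f$. When $f$ is Lipschitzian with a known constant, we construct a firmly nonexpansive operator whose fixed points are the Kuhn–Tucker points and which requires at most two proximal steps on $f$. We also prove lower bounds for deterministic memoryless procedures whose fixed points encode the Kuhn–Tucker set linearly. These bounds hold in infinite dimension, with $g=0$, for every nonconstant $\phi$ that attains its infimum. One proximal step cannot yield nonexpansiveness. Without a bound on the Lipschitz constant, no fixed number of steps yields even quasinonexpansiveness.

## 1 Introduction

We ask how many proximal steps are needed to split the following problem by a nonexpansive operator.

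**Problem 1.1** Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, let $f\colon\mathcal X\to\mathbb R$ be continuous and convex, let $\phi\in\Gamma_0(\mathbb R)$ be increasing, let $g\in\Gamma_0(\mathcal Y)$, and let $L\colon\mathcal X\to\mathcal Y$ be linear and bounded. The task is to
$$\underset{x\in\mathcal X}{\text{minimize}}\quad\phi\big(f(x)\big)+g(Lx).\tag{1.1}$$

**Example 1.2** The choice $\phi=\iota_{]-\infty,0]}$ gives the constraint $f(x)\leq0$. The choices $\phi=\max\{0,\cdot-\rho\}^p$, with $p\geq1$, and $f=d_C$ give distance penalties. In both cases $\phi$ is nonconstant and attains its infimum.

In [1] (see also [2]), Problem 1.1 is reduced to finding a zero of the Kuhn–Tucker operator
$$\boldsymbol K\colon(x,\xi,y)\mapsto\big(\xi\partial f(x)+L^*y\big)\times\big(\partial\phi^*(\xi)-f(x)\big)\times\big(\partial g^*(y)-Lx\big)\tag{1.2}$$
on $\boldsymbol{\mathcal X}=\mathcal X\oplus\mathbb R\oplus\mathcal Y$. We set $Z_f=\operatorname{zer}\boldsymbol K$. Every iteration of the algorithms of [1] solves an equation
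$$\mu=\operatorname{prox}_{\gamma\phi^*}\big(\xi+\gamma f(\operatorname{prox}_{\mu\gamma f}x)\big),\tag{1.3}$$
in which each trial value of $\mu$ costs a proximal step on $f$. By contrast, when $\phi$ is affine and $L=\operatorname{Id}$, the Douglas–Rachford operator is firmly nonexpansive and uses one such step. To determine how far the cost can be reduced in the nonlinear case, we adopt the following model.

**Definition 1.3** Fix $\mathcal X,\mathcal Y,\phi,g,L$, and a class $\mathcal F$ of functions $f$. A *$k$-step scheme* for $\mathcal F$ consists of the following objects, none of which depends on $f$:

- a real Hilbert space $\mathcal H$ and a bounded linear operator $\Lambda\colon\boldsymbol{\mathcal X}\to\mathcal H$ such that $x\mapsto\Lambda(x,0,0)$ is injective;
- a deterministic procedure which, given only $w\in\mathcal H$, returns $T_fw\in\mathcal H$ after finitely many value calls $c\mapsto f(c)$ and at most $k$ proximal calls $(\lambda,c)\mapsto\operatorname{prox}_{\lambda f}c$, where $\lambda>0$.

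We require that $\operatorname{Fix}T_f=\Lambda(Z_f)$ for every $f\in\mathcal F$. The scheme is (quasi)nonexpansive if every $T_f$ is.

The calls may be adaptive, and all other computations are unrestricted. The pair $(\mathcal H,\Lambda)$ accommodates renormings and linear liftings.

Let $\mathcal F_\beta$ be the class of $\beta$-Lipschitzian convex functions on $\mathcal X$, and let $\mathcal F_\infty$ be the union of these classes.

**Theorem 1.4** *Let $\beta\in\left]0,+\infty\right[$. Then the following hold:*

(i) *For arbitrary $\mathcal X,\mathcal Y,\phi,g,L$, there is a firmly nonexpansive $2$-step scheme for $\mathcal F_\beta$ with $\mathcal H=\boldsymbol{\mathcal X}$ and $\Lambda=\operatorname{Id}$.*

(ii) *Suppose that $\mathcal X$ is infinite-dimensional, that $\phi$ is nonconstant and attains its infimum, and that $g=0$. Then the least $k$ for which a $k$-step scheme exists is as follows.*

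| | $\mathcal F_\beta$ | $\mathcal F_\infty$ |
|---|---|---|
| quasinonexpansive | $1$ | no such $k$ |
| nonexpansive | $2$ | no such $k$ |

Impossibility results for splitting were obtained by Ryu [12] and developed in [8, 9]. They concern linear combinations of evaluations with prescribed parameters, whereas Definition 1.3 allows nonlinear operations and adaptive parameters.

For Lipschitzian $f$, convergent iterations that avoid (1.3) follow from the optimistic method of [4] or the extragradient framework of [13]. Their analyses compare an iterate with a solution and do not give nonexpansiveness, which can fail for extragradient steps [6]. Likewise, the subgradient projector is an explicit quasinonexpansive operator whose fixed point set is $\{f\leq0\}$, but it is continuous only if $f$ is Fréchet differentiable outside that set [3, Corollary 5.7]. The exact projector leads back to a scalar equation [5]. To our knowledge, neither (i) nor the lower bounds in (ii) were known.

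Section 2 fixes the notation. Section 3 contains the constructions, and Section 4 the lower bounds.

## 2 Notation and background

The class of proper lower semicontinuous convex functions on $\mathcal X$ is $\Gamma_0(\mathcal X)$. Increasing means nondecreasing. Since $\phi$ is increasing, $\operatorname{dom}\phi^*\subset\left[0,+\infty\right[$ [1, Lemma 3.1].

Given two inputs, $\Delta$ denotes the difference of the corresponding values of a quantity. An operator $F$ is $\gamma$-cocoercive if $\langle\Delta F,\Delta w\rangle\geq\gamma\|\Delta F\|^2$, and firmly nonexpansive if this holds with $\gamma=1$. If $F$ is $\gamma$-cocoercive, then $\operatorname{Id}-\gamma F$ is firmly nonexpansive. An operator $T$ is quasinonexpansive if $\|Tw-z\|\leq\|w-z\|$ for all $w$ and all $z\in\operatorname{Fix}T$.

We have $p=\operatorname{prox}_{\lambda f}c$ if and only if $b=(c-p)/\lambda\in\partial f(p)$. We then call the affine minorant $f(p)+\langle\cdot-p,b\rangle$ the *cut* of the call $(\lambda,c)$, and $b$ its *slope*. The next fact follows at once from this characterization.

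**Lemma 2.1** *Let $h\leq f$ be continuous and convex, let $p=\operatorname{prox}_{\lambda h}c$, and suppose that $h(p)=f(p)$. Then $p=\operatorname{prox}_{\lambda f}c$, and the cut of $(\lambda,c)$ minorizes $h$.*

## 3 A firmly nonexpansive splitting

We update the multiplier as in augmented Lagrangian methods [11], using a Moreau envelope of $f$. Away from solutions, the smoothing parameter is read from a fixed geometric grid through a Whitney-type partition. The value $f(x)$ serves only to locate the relevant grid points. The remaining defect of monotonicity is absorbed by a term modeled on the gradient of the logarithmic barrier of the second-order cone.

Until Theorem 3.4, $f$ is $\eta$-Lipschitzian, where $\eta\in\left]0,1/8\right[$ is a numerical constant that will be reduced finitely many times. The constants implicit in $\lesssim$ and $O(\cdot)$ are numerical and **independent of $\eta$**.

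Define a $C^1$ function by
$$m(\nu)=\begin{cases}0,&0\leq\nu\leq2;\\ \tfrac74(\nu-2)^2,&2\leq\nu\leq3;\\ \nu-\tfrac54(4-\nu)^2,&3\leq\nu\leq4;\\ \nu,&\nu\geq4.\end{cases}$$
For $j\in\mathbb Z$, set $m_j=4^jm(\cdot/4^j)$ and $\pi_j=m_j-m_{j+1}$. Then $\pi_j\geq0$, $|\pi_j'|\leq7/2$, and $\operatorname{supp}\pi_j=[2\cdot4^j,16\cdot4^j]$. On $I_j=[4^j,8\cdot4^j]$ we have $\pi_{j-1}(\nu)=\nu-m_j(\nu)$ and $\pi_j(\nu)=m_j(\nu)$, and the other weights vanish. Hence $\sum_j\pi_j(\nu)=\nu$.

Set $\Omega=\{(u,\xi)\in\mathcal X\oplus\mathbb R\mid\|u\|\leq\eta\xi\}$. For $w=(x,u,\xi)\in\mathcal X\times\Omega$, put
$$\begin{gathered}\lambda_j=\max\{\xi,4^j\},\qquad p_j=\operatorname{prox}_{\lambda_jf}(x+u),\qquad r_j=x-p_j,\\ b_j=\frac{u+r_j}{\lambda_j},\qquad d_j=\frac{\langle u+r_j/2,r_j\rangle}{\lambda_j},\qquad e_j=f(p_j)+d_j.\end{gathered}\tag{3.1}$$
Since $b_j\in\partial f(p_j)$ and $u+r_j/2=(u+\lambda_jb_j)/2$, we have
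$$\|b_j\|\leq\eta,\quad\|r_j\|\leq2\eta\lambda_j,\quad|d_j|\leq\eta\|r_j\|,\quad|e_j-f(x)|\leq2\eta\|r_j\|.\tag{3.2}$$
When $\xi>0$, the letters $p,r,b,d,e$ denote the same quantities with parameter $\lambda=\xi$. Finally, set $V(\nu)=\sum_j\pi_j'(\nu)e_j$ for $\nu>0$.

**Lemma 3.1** *Let $w\in\mathcal X\times\Omega$. Then the following hold:*

(i) *$V$ extends to a $28\eta^2$-Lipschitzian function on $\left[0,+\infty\right[$, and $|V(\nu)-f(x)|\lesssim\eta^2(\xi+\nu)$. If $\xi>0$, then $V=e$ on $[0,2\xi]$.*

(ii) *There is a unique $\mu\geq0$ such that $\mu=\operatorname{prox}_{\phi^*}(\xi+V(\mu))$.*

(iii) *The number $\mu$ and all $p_j$ with $\pi_j(\mu)\neq0$ can be computed with at most two proximal calls, three value calls, and five proximal steps on multiples of $\phi^*$.*

*Proof.* (i): On $I_j$, $V=e_{j-1}+(e_j-e_{j-1})m_j'$, and $m_j'$ is $(7/2)4^{-j}$-Lipschitzian. If $4^j\leq\xi$, then $e_j=e_{j-1}$. Otherwise (3.2) gives $|e_j-e_{j-1}|\leq8\eta^24^j$. The other claims follow from (3.2), since $\sum_j\pi_j'=1$ and $\pi_j'(\nu)\neq0$ implies $4^j<\nu/2$.

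(ii): By (i), this is the fixed point equation of a strict contraction of $\left[0,+\infty\right[$.

(iii): Compute $\mu_0=\operatorname{prox}_{\phi^*}(\xi+f(x))$. By (i), $|\mu-\mu_0|\lesssim\eta^2(\xi+\mu_0)$ for small $\eta$.

If $\mu_0\leq3\xi/2$, then $\mu\leq2\xi$. Thus either $\xi=\mu=0$, or $\mu=\operatorname{prox}_{\phi^*}(\xi+e)$, and at most one proximal call is needed.

Otherwise $\mu\in[\mu_0/\sqrt2,\sqrt2\mu_0]\subset I_j$, where $4^j\leq\mu_0/\sqrt2<4^{j+1}$. The points $p_{j-1}$ and $p_j$, with the values of $f$ there, determine $V$ on $I_j$, where it has four affine pieces. A piece $\nu\mapsto\alpha_0+\alpha_1\nu$ yields the candidate
$$\operatorname{prox}_{\phi^*/(1-\alpha_1)}\Big(\frac{\xi+\alpha_0}{1-\alpha_1}\Big),$$
and $\mu$ is the candidate that lies in its own piece. ∎

Now set
$$\begin{gathered}\delta=\mu-\xi,\qquad s=\mu+\xi,\qquad\theta_j=\frac{\pi_j(\mu)}{\lambda_j},\qquad\theta=\sum_j\theta_j,\\ R=\sum_j\theta_jr_j,\qquad B=\sum_j\theta_jd_j,\qquad U=\sum_j\pi_j(\mu)b_j=\theta u+R,\end{gathered}$$
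and $\sigma=(\delta^2+\|R\|^2)^{1/2}$. If $s=0$, put $Nw=0$. Otherwise put $t=\sigma/s$ and
$$Nw=\Big(U-u,\;-R+\tfrac14\eta^{-3/2}t^2u,\;B-\delta-\eta^{1/2}t\sigma\Big).\tag{3.3}$$

For $s>0$, we read all sums as follows. If $\mu<2\xi$, their terms merge into a single term with $\lambda=\xi$, $\pi(\nu)=\nu$, and $\theta=\mu/\xi$. If $\mu\geq2\xi$, they run over the at most two indices with $\mu\in\operatorname{supp}\pi_j$. Either representation remains valid near the given point. For every term,
$$s/17\leq\lambda_j\leq s,\quad\theta\leq16,\quad\|R\|\leq2\eta\mu,\quad t\leq2,\quad t\sigma\leq|\delta|+2\eta\|R\|.\tag{3.4}$$
Furthermore,
$$\|r_j\|\lesssim\sigma,\qquad|\mu-\lambda_j|\lesssim\sigma,\qquad|\theta-1|\lesssim t.\tag{3.5}$$
Indeed, if $\xi/2\leq\mu<2\xi$, then $\|r\|\leq2\|R\|$ and $\theta-1=\delta/\xi$. In all other cases $\sigma\geq|\delta|\geq s/3$. Consequently,
$$|B|+\|(\theta-1)u\|\lesssim\eta\sigma,\qquad\|Nw\|\lesssim\eta^{-1/2}\sigma.\tag{3.6}$$

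**Proposition 3.2** *For sufficiently small $\eta$, there exists $c>0$, depending only on $\eta$, such that, on $\mathcal X\times\Omega$,*
$$\langle\Delta x,\Delta u\rangle+\langle\Delta N,\Delta w\rangle\geq c\|\Delta N\|^2.\tag{3.7}$$

*Proof.* Parametrize a segment of $\mathcal X\times\Omega$ affinely by $[0,1]$ and denote derivatives along it by dots. All differential relations are understood almost everywhere.

*Step 1: Regularity.* We have $\|\operatorname{prox}_{\lambda f}z-\operatorname{prox}_{\lambda'f}z\|\leq\eta|\lambda-\lambda'|$, so each quantity in (3.1) is Lipschitzian along the segment. The subgradient inequality gives $(f(p_j))^{\cdot}=\langle b_j,\dot p_j\rangle$. With $k_j=\langle r_j,\dot u\rangle-d_j\dot\lambda_j$, we obtain
$$\dot d_j=\langle b_j,\dot r_j\rangle+k_j/\lambda_j,\qquad\dot e_j=\langle b_j,\dot x\rangle+k_j/\lambda_j.\tag{3.8}$$
Since $|\dot\lambda_j|\leq|\dot\xi|$, (3.2) bounds $\dot e_j$ uniformly in $j$. Hence $V(\nu)$ is Lipschitzian along the segment, uniformly in $\nu$, and so is the fixed point $\mu$. Thus $N$ is locally Lipschitzian where $s>0$. We work on that set in Steps 2–4.

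*Step 2: Bounds on derivatives.* Set
$$v=u/\eta,\qquad D=\Big(\dot\delta^2+\sum_j\theta_j\|\dot r_j\|^2\Big)^{1/2},\qquad\omega=t\big(\|\dot v\|^2+\dot\xi^2\big)^{1/2}.$$
We have $\lambda_j\dot\theta_j=\pi_j'(\mu)\dot\mu-\theta_j\dot\lambda_j$. If $\mu<2\xi$, this equals $\dot\delta+(1-\theta)\dot\xi$. If $\mu\geq2\xi$, then $t\geq1/3$, and hence $|\dot\xi|+|\dot\mu|\lesssim D+\omega$. In both cases, (3.2), (3.4), and (3.5) give
$$\lambda_j|\dot\theta_j|\lesssim D+\omega,\qquad|k_j|/\lambda_j\lesssim\eta\omega.\tag{3.9}$$
The product rule and (3.8) then yield
$$\|\dot R\|+|\dot\sigma|\lesssim D+\eta\omega,\qquad|(\theta_jd_j)^{\cdot}|+\|((\theta-1)u)^{\cdot}\|\lesssim\eta(D+\omega).\tag{3.10}$$

*Step 3: The main term.* Set $Q_0=\langle\dot U,\dot x\rangle-\langle\dot R,\dot u\rangle+(\dot B-\dot\delta)\dot\xi$ and write
$$(V(\mu))^{\cdot}=\Gamma+\sum_j\pi_j'(\mu)\dot e_j.$$
By Lemma 3.1(i), $|\Gamma|\leq28\eta^2|\dot\mu|$, and $\Gamma=0$ if $\mu<2\xi$.

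Firm nonexpansiveness of $\operatorname{prox}_{\phi^*}$ gives $\dot\mu\,(V(\mu))^{\cdot}\geq\dot\mu\dot\delta$. Monotonicity of $\partial f$ gives $\langle\dot b_j,\dot x\rangle\geq\langle\dot b_j,\dot r_j\rangle$, where $\lambda_j\dot b_j=\dot u+\dot r_j-\dot\lambda_jb_j$. Therefore, by (3.8),
$$\begin{aligned}\langle\dot U,\dot x\rangle&\geq\dot\mu\dot\delta-\dot\mu\Gamma+\sum_j\Big(\theta_j\langle\dot u+\dot r_j-\dot\lambda_jb_j,\dot r_j\rangle-\frac{\pi_j'(\mu)\dot\mu}{\lambda_j}k_j\Big)\\&=\dot\mu\dot\delta-\dot\mu\Gamma+\sum_j\Big(\theta_j\langle\dot u+\dot r_j,\dot r_j\rangle-\theta_j\dot\lambda_j\dot d_j-\dot\theta_jk_j\Big).\end{aligned}$$
Since $\langle\dot R,\dot u\rangle=\sum_j\big(\theta_j\langle\dot r_j,\dot u\rangle+\dot\theta_j(k_j+d_j\dot\lambda_j)\big)$, it follows that
$$Q_0\geq D^2-\dot\mu\Gamma+\sum_j\Big((\dot\xi-\dot\lambda_j)(\theta_jd_j)^{\cdot}-2\dot\theta_jk_j\Big).$$
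The terms containing $\Gamma$ and $\dot\xi-\dot\lambda_j$ vanish if $\mu<2\xi$. Hence Step 2 gives, in all cases,
$$Q_0\geq D^2-O(\eta)(D^2+\omega^2).\tag{3.11}$$

*Step 4: The correction.* Set $Q_1=\frac14\langle(t^2v)^{\cdot},\dot v\rangle-(t\sigma)^{\cdot}\dot\xi$. Since $\dot s=2\dot\xi+\dot\delta$, we have $s\dot t=h-2t\dot\xi$, where $h=\dot\sigma-t\dot\delta=O(D+\eta\omega)$. Using $\|v\|\leq s$, we get
$$\begin{aligned}Q_1&=\tfrac14t^2\|\dot v\|^2+\tfrac t2(h-2t\dot\xi)\langle v/s,\dot v\rangle+2t^2\dot\xi^2-t(\dot\sigma+h)\dot\xi\\&\geq t^2\big(\tfrac14\|\dot v\|^2-\|\dot v\||\dot\xi|+2\dot\xi^2\big)-O\big(\omega(D+\eta\omega)\big).\end{aligned}$$
As $\|\dot v\||\dot\xi|\leq\|\dot v\|^2/6+3\dot\xi^2/2$, the first term is at least $\omega^2/12$. Thus $Q_1\geq\omega^2/24-O(D^2)$ for small $\eta$. Together with (3.11), and after reducing $\eta$ again, this yields
$$\langle\dot x,\dot u\rangle+\langle\dot N,\dot w\rangle=Q_0+\eta^{1/2}Q_1\geq\frac{\eta^{1/2}}{48}(D^2+\omega^2).$$
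The formula for $s\dot t$ and (3.10) also give $\|\dot N\|\lesssim\eta^{-1/2}(D+\omega)$. Hence, for some $c>0$ depending only on $\eta$,
$$\langle\dot x,\dot u\rangle+\langle\dot N,\dot w\rangle\geq c\|\dot N\|^2.\tag{3.12}$$

*Step 5: Integration.* Since $\dot w$ is constant, (3.12) bounds $\dot N$ on $\{s>0\}$. By (3.4) and (3.6), $N$ is continuous, and it vanishes on $\{s=0\}$. It is therefore Lipschitzian along the whole segment. Both $N$ and $u$ vanish on $\{s=0\}$, so $\dot N=0$ and $\dot u=0$ almost everywhere there, and (3.12) persists. Integration and Jensen's inequality give (3.7). ∎

We now extend $N$ to all $w=(x,u,\xi)$. Let $(\bar u,\bar\xi)$ be the projection of $(u,\xi)$ onto the second-order cone $\Omega$, which is available in closed form. Put $n=(n_1,n_2)=(u-\bar u,\xi-\bar\xi)$, $\tau=(c+1/c)/2\geq1$, and
$$Mw=(M_1,M_2,M_3)=N(x,\bar u,\bar\xi)+(-n_1,\tau n_1,\tau n_2).\tag{3.13}$$
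From now on, $\mu,\delta,R,\sigma$, and the other auxiliary quantities are evaluated at $(x,\bar u,\bar\xi)$. We set $\zeta=\sigma+\|n\|$.

**Proposition 3.3** *For sufficiently small $\eta$, there exists $c_1>0$, depending only on $\eta$, such that the following hold:*

(i) $\langle\Delta x,\Delta u\rangle+\langle\Delta M,\Delta w\rangle\geq c_1\|\Delta M\|^2$.

(ii) *If $u\in\xi\partial f(x)$ and $f(x)\in\partial\phi^*(\xi)$, then $Mw=0$.*

(iii) *$c_1\|Mw\|\leq\zeta$. In addition, $|M_3|\geq c_1\zeta$ or $-\langle M_1,M_2\rangle\geq c_1\zeta^2$.*

*Proof.* (i): By (3.7) and $\langle\Delta n,\Delta(\bar u,\bar\xi)\rangle\geq0$, the left-hand side is at least
$$c\|\Delta N\|^2-\|\Delta N\|\|\Delta n\|+\tau\|\Delta n\|^2\geq\tfrac c2\big(\|\Delta N\|^2+\|\Delta n\|^2\big).$$

(ii): Here $n=0$. If $\xi>0$, then $p=x$ and $e=f(x)$. Thus $V(\xi)=f(x)$, also when $\xi=0$, and so $\mu=\xi$. Hence $\sigma=0$ and $Mw=0$.

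(iii): The first claim follows from (3.6). Since $n$ lies in the polar cone of $\Omega$, we have $n_2\leq-\eta\|n_1\|$, and thus $\|n\|\leq2|n_2|/\eta$. This settles the case $s=0$. We may therefore assume that $s>0$ and $|M_3|\leq\eta^2\zeta$. By (3.4) and (3.6),
$$-M_3=\delta+\tau|n_2|+O\big(\eta^{1/2}|\delta|+\eta\|R\|\big).\tag{3.14}$$
Note that, if $n\neq0$ and $\mu<2\bar\xi$, then $\|\bar u\|=\eta\bar\xi>0$, $n_1$ is a positive multiple of $\bar u$, $|n_2|=\eta\|n_1\|$, and
$$\langle R,\bar u\rangle=\mu\langle b-\bar u/\bar\xi,\bar u\rangle\leq0.\tag{3.15}$$
We distinguish two cases.

- *$\delta\geq0$ or $n=0$.* Then (3.14) gives $|\delta|+\tau|n_2|\lesssim\eta^2\zeta+\eta\|R\|$. For small $\eta$, it follows that $\zeta\lesssim\|R\|$, $|\delta|\lesssim\eta\|R\|$, and $\tau\|n\|\lesssim\|R\|$. In particular $|\delta|\lesssim\eta^2s$, so $\mu<2\bar\xi$ and, by (3.15), $\langle R,n_1\rangle\leq0$. By (3.4) and (3.6),
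$$M_1=R-n_1+O(\eta\|R\|),\qquad-M_2=R-\tau n_1+O(\eta^{1/2}\|R\|).$$
Hence $-\langle M_1,M_2\rangle\geq\|R\|^2/2\gtrsim\zeta^2$ for small $\eta$.

- *$\delta<0$ and $n\neq0$.* Then $\theta<1$, $M_1=R-\alpha_1\bar u$, and $-M_2=R-\alpha_2\bar u$, where $\alpha_i\|\bar u\|\geq\|n_1\|$. By (3.15), $-\langle M_1,M_2\rangle\geq\|R\|^2+\|n_1\|^2$, while (3.14) gives $\zeta\lesssim\tau(\|R\|+\|n_1\|)$. ∎

The constant $\eta$ is now fixed. The next result contains Theorem 1.4(i), and also shows that the fixed point residual controls the Kuhn–Tucker residual.

**Theorem 3.4** *In Problem 1.1, suppose that $f\in\mathcal F_\beta$ for a given $\beta\in\left]0,+\infty\right[$. There exist a firmly nonexpansive operator $T\colon\boldsymbol{\mathcal X}\to\boldsymbol{\mathcal X}$ and a constant $\kappa$, depending only on $\beta$ and $\|L\|$, such that the following hold:*

(i) *$T$ is evaluated, by a procedure independent of $f$, with at most two proximal calls and three value calls to $f$, five proximal steps on multiples of $\phi^*$, one on $g^*$, and two applications each of $L$ and $L^*$.*

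(ii) *For every $\boldsymbol x$ there exists $(\tilde{\boldsymbol x},\boldsymbol v)\in\operatorname{gra}\boldsymbol K$ such that $\|\tilde{\boldsymbol x}-\boldsymbol x\|+\|\boldsymbol v\|\leq\kappa\|\boldsymbol x-T\boldsymbol x\|$.*

(iii) $\operatorname{Fix}T=Z_f$.

*Proof.* Assume first that $\beta=\eta$. Given $\boldsymbol x=(x,\xi,y)$, set $u=-L^*y$, evaluate $M$ at $w=(x,u,\xi)$, and put
$$q=\operatorname{prox}_{g^*}(y+Lx)-y,\qquad F\boldsymbol x=(F_1,F_2,F_3)=\big(M_1+L^*q,\;M_3,\;-LM_2-q\big).$$
Since $Lx-q\in\partial g^*(y+q)$, monotonicity gives $\langle\Delta q,L\Delta x-\Delta y\rangle\geq\|\Delta q\|^2+\langle\Delta x,\Delta u\rangle$. By Proposition 3.3(i),
$$\langle\Delta F,\Delta\boldsymbol x\rangle=\langle\Delta M,\Delta w\rangle+\langle\Delta q,L\Delta x-\Delta y\rangle\geq c_1\|\Delta M\|^2+\|\Delta q\|^2.$$
Thus $F$ is $\gamma$-cocoercive for some $\gamma>0$ depending only on $\|L\|$. We set $T=\operatorname{Id}-\gamma F$.

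(i): See Lemma 3.1(iii).

(ii): We claim that $\zeta+\|q\|$ is bounded by a multiple of $\|F\boldsymbol x\|$. If $|M_3|\geq c_1\zeta$, this follows from $F_2=M_3$ and $q=-F_3-LM_2$. Otherwise Proposition 3.3(iii) gives
$$c_1\zeta^2+\|q\|^2\leq-\langle M_1,M_2\rangle+\|q\|^2=-\langle F_1,M_2\rangle-\langle F_3,q\rangle\leq\|F\boldsymbol x\|\big(\zeta/c_1+\|q\|\big),$$
which proves the claim.

If $s>0$, take any term $j$ of the sums and set
$$\tilde{\boldsymbol x}=(p_j,\mu,y+q),\qquad\boldsymbol v=\big(\mu b_j-u+L^*q,\;V(\mu)-\delta-f(p_j),\;Lr_j-q\big).$$
Since $V(\mu)-\delta\in\partial\phi^*(\mu)$, we have $\boldsymbol v\in\boldsymbol K\tilde{\boldsymbol x}$. Moreover, $\mu b_j-u=(\mu-\lambda_j)b_j+r_j-n_1$ and $\mu-\xi=\delta-n_2$. Hence (3.2) and (3.5) give
$$\|\tilde{\boldsymbol x}-\boldsymbol x\|+\|\boldsymbol v\|\lesssim(1+\|L\|)(\zeta+\|q\|).$$
If $s=0$, then $f(x)=V(0)\in\partial\phi^*(0)$, and the same holds with $\tilde{\boldsymbol x}=(x,0,y+q)$ and $\boldsymbol v=(L^*q-n_1,0,-q)$.

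(iii): By (ii), $\operatorname{Fix}T\subset Z_f$. Conversely, on $Z_f$ we have $q=0$ and, by Proposition 3.3(ii), $Mw=0$.

For general $\beta$, set $a=\eta/\beta$ and $E\colon(x,\xi,y)\mapsto(x,\xi/a,y)$. Let $\widehat{\boldsymbol K}$ and $\widehat F$ be the operators attached to $af$ and $\phi(\cdot/a)$. Then $\boldsymbol K=E\circ\widehat{\boldsymbol K}\circ E$. Since $E$ is self-adjoint and invertible, $F=E\circ\widehat F\circ E$ is cocoercive, and the conclusions carry over with constants that also depend on $\beta$. ∎

**Corollary 3.5** *In Theorem 3.4, suppose that $Z_f\neq\varnothing$. Let $\boldsymbol x_0\in\boldsymbol{\mathcal X}$ and set*
$$\boldsymbol x_{n+1}=\frac1{n+2}\boldsymbol x_0+\frac{n+1}{n+2}T\boldsymbol x_n.$$
*Then $(\boldsymbol x_n)$ converges strongly to the projection of $\boldsymbol x_0$ onto $Z_f$, and the pairs of Theorem 3.4(ii) satisfy $\|\tilde{\boldsymbol x}_n-\boldsymbol x_n\|+\|\boldsymbol v_n\|\leq2\kappa\,d_{Z_f}(\boldsymbol x_0)/(n+1)$.*

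*Proof.* For any nonexpansive $T$ with a fixed point, this iteration converges strongly to the projection of $\boldsymbol x_0$ onto $\operatorname{Fix}T$ [14], and $\|\boldsymbol x_n-T\boldsymbol x_n\|\leq2d_{\operatorname{Fix}T}(\boldsymbol x_0)/(n+1)$ [7]. ∎

For comparison, we record an instance of the extragradient argument of [13].

**Proposition 3.6** *For $\beta<+\infty$, there is a quasinonexpansive $1$-step scheme for $\mathcal F_\beta$.*

*Proof.* Take $\gamma>0$ such that $\alpha=\gamma(\beta+\|L\|)<1$. Given $\boldsymbol x=(x,\xi,y)$, define $\tilde{\boldsymbol x}=(p,\mu,q)$ by
$$\mu=\operatorname{prox}_{\gamma\phi^*}(\xi+\gamma f(x)),\quad p=\operatorname{prox}_{\gamma\mu f}(x-\gamma L^*y),\quad q=\operatorname{prox}_{\gamma g^*}(y+\gamma Lx).$$
Then
$$\boldsymbol v=\gamma^{-1}(\boldsymbol x-\tilde{\boldsymbol x})+\big(L^*(q-y),\,f(x)-f(p),\,L(x-p)\big)\in\boldsymbol K\tilde{\boldsymbol x},$$
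and $\|\gamma\boldsymbol v-(\boldsymbol x-\tilde{\boldsymbol x})\|\leq\alpha\|\boldsymbol x-\tilde{\boldsymbol x}\|$. Set $T\boldsymbol x=\boldsymbol x-\gamma\boldsymbol v$. We have $\boldsymbol v=0\Leftrightarrow\tilde{\boldsymbol x}=\boldsymbol x\Leftrightarrow\boldsymbol x\in Z_f$. For $\boldsymbol z\in Z_f$, monotonicity of $\boldsymbol K$ gives $\langle\boldsymbol v,\tilde{\boldsymbol x}-\boldsymbol z\rangle\geq0$. Hence
$$\|T\boldsymbol x-\boldsymbol z\|^2\leq\|\boldsymbol x-\boldsymbol z\|^2-(1-\alpha^2)\|\boldsymbol x-\tilde{\boldsymbol x}\|^2.\qquad∎$$

## 4 Lower bounds

Our arguments use resisting oracles and unexplored directions, a technique due to Nemirovsky and Yudin [10] and applied to proximal oracles in [15].

**Assumption 4.1** The space $\mathcal X$ is infinite-dimensional, $\phi$ is nonconstant and attains its infimum, and $g=0$.

After translating $\phi$ and adding a constant to $f$, we may suppose that $\operatorname{Argmin}\phi=\left]-\infty,0\right]$. For $\beta\in\left]0,+\infty\right]$, let $\mathcal U_\beta$ be the class of those $f\in\mathcal F_\beta$ for which $\inf f=-\infty$. We prove the lower bounds for these smaller classes, whose members satisfy the qualification condition [1, Assumption 3.3]. Since such an $f$ has no minimizer, (1.2) gives
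$$Z_f=\{f\leq0\}\times\{0\}\times\{0\}\neq\varnothing.$$

Consider a quasinonexpansive scheme for $\mathcal U_\beta$. Set $\Lambda_0=\Lambda(\cdot,0,0)$ and
$$G_f=\|\Lambda_0\|^{-2}\Lambda_0^*\circ(\operatorname{Id}-T_f)\circ\Lambda_0.$$
By the *run at $z$* we mean the computation of $T_f\Lambda_0z$. For points $z,z'\in\mathcal X$,
$$\|\Delta G_f\|^2\leq\|\Lambda_0\|^{-2}\|\Delta((\operatorname{Id}-T_f)\Lambda_0)\|^2\leq2\langle G_fz-G_fz',z-z'\rangle\tag{4.1}$$
whenever $f(z')\leq0$. If the scheme is nonexpansive, (4.1) holds for all $z,z'$. As $\Lambda_0$ is injective, (4.1) shows that $G_fz=0$ if and only if $f(z)\leq0$.

**Lemma 4.2** *Under Assumption 4.1, consider a quasinonexpansive scheme for $\mathcal U_\beta$. Let $f\in\mathcal U_{\beta/2}$ and suppose that $f(z)>0$. Let $(\ell_i)$ be the cuts obtained in the run at $z$, and let $(b_i)$ be their slopes. Then the following hold:*

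(i) *There exists $i$ such that $\ell_i(z)>0$. In particular, a proximal call is made.*

(ii) $G_fz\in\operatorname{span}\{b_i\}$.

*Proof.* Take $\bar x$ with $f(\bar x)\leq0$. Let $W$ be a finite-dimensional subspace containing $z$, $G_fz$, $\bar x$, and all points submitted or returned in the run. Let $a\perp W$ be a unit vector, and let $d\in W$ be orthogonal to every $b_i$, with $\|d\|\leq1$. For $\varepsilon>0$, set
$$\tilde f(x)=\max\Big\{f\big(x-\langle x,a\rangle(a+d)\big)-\varepsilon\langle x,a\rangle,\;\max_i\ell_i(x)\Big\},$$
where an empty maximum is $-\infty$. For $x\in W$ and $t\in\mathbb R$,
$$\tilde f\big(x+t(a+d)\big)=\max\big\{f(x)-\varepsilon t,\;\max_i\ell_i(x)\big\}.\tag{4.2}$$
The cuts minorize $f$ and depend only on the projection onto $W$, so (4.2) gives $\inf\tilde f=-\infty$. The linear map inside $f$ has norm at most $\sqrt2$. Hence $\tilde f\in\mathcal U_\beta$ for small $\varepsilon$.

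Moreover, $\tilde f=f$ on $W$, and each $\ell_i$ supports $\tilde f$ at the point returned by the corresponding call. The two functions therefore give the same answers, and $G_{\tilde f}z=G_fz$.

(i): Suppose not and take $d=0$. Then $\tilde f(z+ta)\leq0$ for large $t$, and (4.1) gives $\|G_fz\|^2\leq-2t\langle G_fz,a\rangle=0$. This contradicts $f(z)>0$.

(ii): For $t\geq0$, we have $\tilde f(\bar x+t(a+d))\leq0$. By (4.1), $t\langle G_fz,d\rangle\leq\langle G_fz,z-\bar x\rangle$. Thus $\langle G_fz,d\rangle\leq0$ for every admissible $d$, which proves the claim. ∎

**Theorem 4.3** *Under Assumption 4.1, for every $\beta\in\left]0,+\infty\right[$, there is no nonexpansive $1$-step scheme for $\mathcal U_\beta$.*

*Proof.* Suppose that there is one. Multiplying $f$ by a known positive constant changes neither $Z_f$ nor the available information, so we may take $\beta=10$. We shall force the scheme to keep the same proximal parameter while a positive level drops by that amount at each stage. All test functions below belong to $\mathcal U_5$.

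Fix a unit vector $a_0$. Stage $n$ consists of:

- a finite-dimensional subspace $W_n\ni a_0$, a point $z_n\in W_n\cap a_0^\perp$, and a level $v_n>0$;
- a convex $(1-2^{-n})$-Lipschitzian function $\psi_n$, which depends only on the projection onto $W_n\cap a_0^\perp$ and satisfies $\psi_n(z_n)\leq0$.

Initially $W_0=\mathbb Ra_0$, $z_0=0$, $v_0=1$, and $\psi_0=0$. Put $h_n=\max\{v_n,\psi_n\}$ and $f_n=\langle\cdot,a_0\rangle+h_n$, so that $f_n(z_n)=v_n$.

By Lemma 4.2(i), the run for $f_n$ at $z_n$ makes a proximal call $(\lambda_n,c_n)$. Enlarge $W_n$ to contain $c_n$ and all points submitted before it. Then every function in $\mathcal U_{10}$ that agrees with $f_n$ on $W_n$ triggers the same proximal call at $z_n$.

*Step 1: $h_n(c_n)=v_n$.* Otherwise $\psi_n(c_n)>v_n$. Take a unit vector $a_1\perp W_n$ and set
$$h=\langle\cdot,a_0+2a_1\rangle+\psi_n,\qquad f=\max\{h,\;\langle\cdot,a_0+3a_1\rangle+v_n\}.$$
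Then $f=f_n$ on $W_n$. The point
$$p=\operatorname{prox}_{\lambda_nh}c_n=\operatorname{prox}_{\lambda_n\psi_n}c_n-\lambda_n(a_0+2a_1)$$
satisfies $\langle p,a_1\rangle=-2\lambda_n$ and $\psi_n(p)\geq v_n-\lambda_n$. Hence $f(p)=h(p)$. By Lemma 2.1, the value of the cut at $z_n$ is at most $h(z_n)\leq0$, contrary to Lemma 4.2(i).

*Step 2: Functions that detect the parameter.* Let $\varpi(t)=\ln((1+\exp t)/2)$. Then $\varpi(0)=0$, and $\varpi'$ is strictly increasing with values in $\left]0,1\right[$. Take orthonormal vectors $a_1,a_2\perp W_n$ and, for $v\leq v_n$, set
$$q_v=\langle\cdot,a_0+a_1\rangle+\varpi(\langle\cdot,a_2\rangle)+v,\qquad f_{n,v}=\max\{q_v,\;f_n+3\langle\cdot,a_1\rangle\}.$$
Then $f_{n,v}=f_n$ on $W_n$. For $c\in W_n$ and $\lambda>0$,
$$p=\operatorname{prox}_{\lambda q_v}c=c-\lambda(a_0+a_1)+t_\lambda a_2,\qquad\text{where }t_\lambda+\lambda\varpi'(t_\lambda)=0.$$
We have $q_v(p)\geq\langle p,a_0\rangle+v-2\lambda$, while the other term in $f_{n,v}(p)$ equals $\langle p,a_0\rangle+h_n(c)-3\lambda$. Thus, by Lemma 2.1, if
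$$h_n(c)\leq v+\lambda,\tag{4.3}$$
then the cut of $(\lambda,c)$ for $f_{n,v}$ minorizes $q_v$ and has slope
$$b(\lambda)=a_0+a_1+\varpi'(t_\lambda)a_2.$$
Distinct parameters give distinct $t_\lambda$, and hence linearly independent slopes.

*Step 3: The next stage.* We have $v_n>\lambda_n$. Otherwise, by Step 1, (4.3) would hold for $(\lambda_n,c_n)$ with $v=0$. The cut for $f_{n,0}$ would then be nonpositive at $z_n$, contrary to Lemma 4.2(i).

Take a unit vector $a\perp W_n$ and set
$$v_{n+1}=v_n-\lambda_n,\qquad\psi_{n+1}=h_n-2^{-n-1}\langle\cdot,a\rangle,\qquad z_{n+1}=z_n+2^{n+1}v_na,$$
and $W_{n+1}=W_n+\mathbb Ra$. This is a valid stage, and $h_{n+1}=h_n$ on $W_n$.

*Step 4: $\lambda_{n+1}=\lambda_n$.* After enlarging $W_{n+1}$ as prescribed, consider $f=f_{n+1,v_{n+1}}$. It agrees with $f_n$ on $W_n$ and with $f_{n+1}$ on $W_{n+1}$. By Step 1,
$$h_{n+1}(c_n)=v_{n+1}+\lambda_n\qquad\text{and}\qquad h_{n+1}(c_{n+1})=v_{n+1},$$
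so Step 2, at stage $n+1$, applies to both calls. By Lemma 4.2(ii), $G_fz_n$ and $G_fz_{n+1}$ are nonzero multiples of $b(\lambda_n)$ and $b(\lambda_{n+1})$, respectively. Both are orthogonal to $z_{n+1}-z_n\in\mathbb Ra$, and (4.1) forces $G_fz_n=G_fz_{n+1}$. Hence $\lambda_{n+1}=\lambda_n$.

Altogether $0<v_n=1-n\lambda_0$ for every $n$, which is impossible. ∎

**Theorem 4.4** *Under Assumption 4.1, for every $k\in\mathbb N$, there is no quasinonexpansive $k$-step scheme for $\mathcal U_\infty$.*

*Proof.* Suppose that there is one, and fix a unit vector $a_0$. For $0\leq j\leq k$, we construct Lipschitzian convex functions $h_j\leq f_j$. Each is the sum of $\langle\cdot,a_0\rangle$ and a function of finitely many directions orthogonal to $a_0$. They will satisfy:

(a) $f_j(0)=1$ and $h_j(0)=1-2^{k-j}$.

(b) The run for $f_j$ at $0$ makes at least $j$ proximal calls. For the first $j$ calls $(\lambda_i,c_i)$, the answers satisfy $p_i=\operatorname{prox}_{\lambda_ih_j}c_i$ and $h_j(p_i)=f_j(p_i)$.

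Start with $f_0=\langle\cdot,a_0\rangle+1$ and $h_0=f_0-2^k$. Given $(h_j,f_j)$, Lemma 2.1 and (a) show that the first $j$ cuts are nonpositive at $0$. By Lemma 4.2(i), a further proximal call is made, and we let $(\lambda,c)$ be the next one. For $j=k$, this is the desired contradiction.

Let $j<k$. Take a unit vector $a$ orthogonal to the directions on which $h_j$ and $f_j$ depend, to $c$, and to all points submitted or returned before this call. Set
$$h_{j+1}=\max\big\{h_j,\;\tfrac12(h_j+f_j)-\langle\cdot,a\rangle\big\},\qquad p=\operatorname{prox}_{\lambda h_{j+1}}c.$$
Since $h_{j+1}$ is nonincreasing in the direction $a$, we have $\langle p,a\rangle\geq0$. If $f_j(p)>h_j(p)$ and $\langle p,a\rangle=0$, the second term of the maximum strictly dominates near $p$. This gives $\langle p,a\rangle=\lambda$, which is absurd. Hence there exists $\alpha\geq0$ such that $f_j(p)-\alpha\langle p,a\rangle\leq h_{j+1}(p)$. Set
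$$f_{j+1}=\max\{h_{j+1},\;f_j-\alpha\langle\cdot,a\rangle\}.$$

On $a^\perp$ we have $f_{j+1}=f_j$, so the earlier value calls keep their answers. Moreover, $h_j\leq h_{j+1}\leq f_{j+1}$, with equality at $p_1,\dots,p_j$. By Lemma 2.1, the earlier proximal calls keep their answers for both new functions. Finally, $h_{j+1}(p)=f_{j+1}(p)$. Thus (b) holds at index $j+1$, and (a) is immediate. ∎

Theorem 1.4(ii) follows from Theorem 3.4, Proposition 3.6, Lemma 4.2(i), and Theorems 4.3 and 4.4.

**Remark 4.5**

(i) Near a Kuhn–Tucker point with $\xi>0$, the test $\mu_0\leq3\xi/2$ of Lemma 3.1 succeeds by continuity. The operator of Theorem 3.4 then makes only one proximal call.

(ii) We have not optimized $\eta$, $\gamma$, or $\kappa$, and we make no claim about practical speed.

(iii) The lower bounds do not cover finite-dimensional $\mathcal X$, strictly increasing $\phi$, additional subgradient calls, or procedures that keep information outside the state $w$.
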